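# Optimal Active Logistic Regression with Tempered Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study realizable active logistic regression when the learner may ask for *noisier* labels. In place of a pool point $x$ it may query $x/2,x/4,\dots$, which amounts to raising the temperature of the labeler. For a halfspace these queries are redundant. For a logistic model they give a guarantee that does not depend on the geometry of the pool. Over a wide range of parameters, the worst-case number of labels needed for $\ell_2$ error $\varepsilon$ is
$$\Theta\Big(d\Big(\frac{\nu}{\varepsilon^2}+\log\frac1\varepsilon+\log\log R\Big)\Big),$$
where $\nu$ is the average label variance and $R$ is the product of the norm bounds. With ordinary labels, some pools need $\Omega(d/\varepsilon^2)$ labels even when $\nu=O(\varepsilon^2)$. We also give a polynomial-time algorithm that is within $d$ times logarithmic factors of the best tempered learner on every instance.

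## 1 INTRODUCTION

An active learner chooses which examples to have labeled, in the hope of needing far fewer labels than random sampling would. Zhou, Price and Nguyen (2025) showed that the saving can be exponential in logistic regression: on a line, binary search quickly finds the few points whose labels are uncertain. In the plane this can already fail, because an uncertain point can hide among many points whose labels are almost deterministic.

Their model has a feature with no analogue for halfspaces. The points $x$ and $x/2$ lie on the same side of every decision boundary, yet their labels have different distributions. We ask what these shrunken copies are worth, and we determine the answer up to a constant factor.

### 1.1 Problem Definition and Motivation

We use the setting of Zhou et al. The pool $X\subset\mathbb R^d$ is finite, its points have norm at most $R_2$, and $\mathcal D_X$ is a known distribution on it. The parameter set $\Theta$ is compact and convex with nonempty interior, and its elements have norm at most $R_1$. The class $H$ consists of the functions $h_\theta(x)=\sigma(\theta^\top x)$ for $\theta\in\Theta$, where $\sigma(u)=1/(1+e^{-u})$.

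Each query to $x$ returns a fresh Bernoulli label with mean $h^*(x)$, for an unknown $h^*=h_{\theta^*}\in H$. Write $\|f\|_\mu^2=\mathbb E_\mu f^2$ and $\operatorname{err}(h)=\|h-h^*\|_{\mathcal D_X}$. The optimal label complexity $m^*(X,\mathcal D_X,H,\varepsilon,\delta)$ is the least query budget with which some learner reaches error $\varepsilon$ with probability $1-\delta$ for every $h^*$.

Throughout, $0<\varepsilon\le1/2$, $R=\max\{16,R_1R_2\}$ and $K=\lceil\log_2R\rceil$. The letter $C$ denotes a sufficiently large universal constant. The *noise level* of a hypothesis is
$$\nu(h)=\mathbb E_{x\sim\mathcal D_X}\big[h(x)(1-h(x))\big].$$

**Definition 1.1 (Tempered Labels).** For $x\in X$ and $k\in\{0,\dots,K\}$, a query to $x$ at *level* $k$ returns a fresh label with mean $\sigma(2^{-k}\theta^{*\top}x)$.

This is the original model on the enlarged pool $X^+=\{2^{-k}x:x\in X,\ 0\le k\le K\}$, with $\mathcal D_X$ unchanged. It describes, for instance, a labeler that samples from a two-way softmax with adjustable temperature. The learner never has to construct a new example.

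**Example 1.2.** For large $N$, let $\mathcal D_X$ be uniform on the points $x_i=(i^2,i,1)$, $i\in[N]$, and let $\varepsilon=1/(16\sqrt N)$. Let $\Theta=\{\theta:\|\theta\|\le2N^7,\ \sum_ie^{\theta^\top x_i}\le2\}$.

For each $j$, this class contains the hypothesis with logits $-N^5(i-j)^2$. It labels $x_j$ by a fair coin and essentially always labels the other points $0$. With ordinary labels, finding $j$ takes $\Omega(N)$ queries. On the other hand, every hypothesis has $\nu(h)\le2/N$, so Theorem 1.3 shows that $O(\log N)$ tempered labels suffice.

### 1.2 Our Results

1\. Tempered labels give this kind of saving on every pool.

**Theorem 1.3.** *On every instance, Algorithm 4 returns $\hat h\in H$ with $\operatorname{err}(\hat h)\le\varepsilon$ with probability at least $0.95$. In its shared mode, the expected number of tempered labels is*
$$O\Big(d\Big(\frac{\nu(h^*)}{\varepsilon^2}+\log\frac1\varepsilon+\log\log R\Big)\Big).$$
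*In its fresh mode, it runs in polynomial time and the expected number is $O\big(d\,\nu(h^*)/\varepsilon^2+d\log(d/\varepsilon)\log\log R\big)$. Neither mode needs to know $\nu(h^*)$.*

2\. All three terms are necessary, and so is a large supply of temperatures. For the lower bounds we consider queries $tx$ with general $t>0$.

**Theorem 1.4.** *Let $d\ge3$ and $C\varepsilon^2\le\nu\le1/4$. Consider learners that reach error $\varepsilon$ with probability $0.9$. Each instance below has $\nu(h)\le\nu$ for all $h\in H$.*

*(a) If $(d/\varepsilon)^C\le R\le\exp\exp(\varepsilon^{-2})$, some instance with $R_1R_2\le R$ requires*
$$\Omega\Big(d\Big(\frac{\nu}{\varepsilon^2}+\log\frac1\varepsilon+\log\log R\Big)\Big)$$
*labels, even when every $t>0$ is allowed.*

*(b) If $t$ is restricted to any $J\ge1$ prescribed values, some instance with $R_1R_2\le\sqrt d\,\varepsilon^{-CJ}$ requires $\Omega(d/\varepsilon^2)$ labels. The same holds, with $J=1$ in the norm bound, if $t$ is restricted to $[1,\infty)$.*

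In the worst case, then, asking for less noisy labels gains nothing, while asking for noisier ones gains an exponential factor.

3\. Tempered learners can be competitive on each instance in polynomial time.

**Theorem 1.5.** *Given $m\ge\max\{1,m^*(X^+,\mathcal D_X,H,\varepsilon/2,0.1)\}$, a polynomial-time algorithm returns $\hat h\in H$ with $\operatorname{err}(\hat h)\le\varepsilon$ with probability at least $0.95$. Its expected number of tempered labels is $O\big(d\,(m+\log\log R)\log(2|X|)\big)$.*

On the same pool $X^+$, the proof of Zhou et al. gives $d^2m^{32}$ times polylogarithmic factors, with no bound on the running time. Their theorem covers arbitrary pools and has no $\log|X|$ factor.

## 2 RELATED WORK

We know of no earlier study of pool-based learning with an adjustable temperature. The nearest work concerns (i) ordinary active learning, (ii) logistic experimental design, and (iii) halfspaces with richer queries.

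The competitive bounds of Price and Zhou (2023) and Zhou et al. (2025) are stated in terms of $m^*$ and leave open when $m^*$ is small. Points in convex position are a classical obstruction (Dasgupta, 2004; Hanneke and Yang, 2015), and Example 1.2 is its logistic version. Ramdas et al. (2014) found that noise in the features can improve the rate of estimating a one-dimensional threshold.

Design methods for logistic models need regularity conditions, or pay a cost exponential in $R$ in the worst case (Chaudhuri et al., 2015; Jun et al., 2021; Gentile et al., 2022). The closest precursor of our question is an observation of Mason, Jun and Jain (2022). On the interval $[-1,1]$ the most informative point has magnitude about $1/|\theta^*|$, and repeated halving finds it. They build a warm-up procedure for bandits on this idea.

For halfspaces, comparing two margins gives exponential savings under margin or bit-complexity assumptions, but not on all pools (Kane et al., 2017). Querying linear combinations of two pool points labels any pool with $O(d^3\log d\log|X|)$ queries in expectation (Kane, Lovett and Moran, 2018). Arbitrary membership queries do so with $O(d\log^2d\log|X|)$ (Hopkins et al., 2020). We take from these papers the principle that information about margins overcomes bad geometry. They use exact answers in directions outside the pool, and the last two rely on Forster's transform. Our learner has only noisy answers in the directions of pool points.

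Several of our tools are known. Lemma 3.1 is a two-sided form of inverse binomial sampling (DeGroot, 1959; van Opheusden et al., 2020). Lemma 3.2 is the leave-one-out argument of Cohen et al. (2015). The reweighting in Section 4.3 follows the boosting scheme of Hopkins et al. The search in Section 4.2 is a noisy binary search by weighted majority (Littlestone and Warmuth, 1994), amortized in the spirit of Fredman (1976).

## 3 ALGORITHM: FIRST ATTEMPT

Proofs of the lemmas are in Appendix A. Write $z(x)=\theta^{*\top}x$ for the logit of $x$, and call $s(x)=\max\{1,|z(x)|\}$ its *scale*. A level $k$ *fits* $x$ if
$$s(x)/2\le2^k\le4s(x).$$
Our plan is to learn each logit to within a small fraction of its scale. The first step turns labels into unbiased linear measurements.

**Lemma 3.1 (Unbiased Logits).** *Draw labels with mean $p=\sigma(u)$ until both values have appeared, and let $j$ be the length of the initial run. Put $Y=\pm(1+\frac12+\dots+\frac1j)$, with the plus sign if the run consists of ones. Then $\mathbb EY=u$ and $\operatorname{Var}Y\le4$. The expected number of labels is less than $1/(p(1-p))$.*

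At a level that fits, $O(1)$ labels therefore measure $\theta^*$ along $x/s(x)$ with constant variance. The second step shows that $O(d)$ such measurements at random points predict most other points. For a positive semidefinite matrix $A$, define
$$\ell_A(a)=\sup_u\,\big(2u^\top a-u^\top Au\big).$$
This equals $a^\top A^\dagger a$ on the range of $A$ and $\infty$ elsewhere, where $A^\dagger$ is the pseudoinverse. It is nonincreasing in $A$.

**Lemma 3.2 (Leave One Out).** *If $a_0,\dots,a_M\in\mathbb R^d$ are i.i.d. and $A=\sum_{i=1}^Ma_ia_i^\top$, then $\mathbb E\min\{1,\ell_A(a_0)\}\le2d/M$.*

We apply this to the vectors $x/s(x)$. They depend on the unknown $\theta^*$, but they are still i.i.d., and the learner needs the scale only at the points it samples.

This suggests an algorithm. Sample $O(d)$ points, find their levels, measure their logits, and fit by least squares. Then discard every point whose predicted logit is accurate relative to its scale, and repeat on the rest.

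### 3.1 Analysis Attempt

Three difficulties arise.

1. The search for a level can fail. At a level that is too low, Lemma 3.1 uses about $\exp(2^{-k}|z(x)|)$ labels, so even rare failures ruin the expected cost.
2. A separate binary search for each point makes $\log\log R$ a multiplicative factor.
3. Discarding a point is irreversible, so each decision must be right with probability about $1-\varepsilon^2$. That costs at least another factor $\log(1/\varepsilon)$.

## 4 ALGORITHM: REFINEMENT

### 4.1 A Guarding Pair

Before measuring a point, we query it twice at the chosen level and continue only if the labels differ. This happens with probability $2p(1-p)$, which cancels the cost in Lemma 3.1. The pair and the measurement together use at most four labels in expectation, however bad the level is. Zhou et al. also query in pairs, for the different purpose of making their potential grow.

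### 4.2 Shared Search

Let $g_\theta(x)=\lceil\log_2\max\{1,|\theta^\top x|\}\rceil\in\{0,\dots,K\}$, and let $g^*=g_{\theta^*}$.

A *test* at $(x,k)$ draws $C$ labels and computes the frequency $f$ of the majority label. It answers UP if $f>\sigma(3/2)$, DOWN if $f<\sigma(3/8)$ and $k\ge1$, and OK otherwise. The search keeps weights, initially $1$, on a finite class $\mathcal G$ of level functions that contains $g^*$.

> **Algorithm 1: Search$(x)$**
> 1. Let $k$ be a weighted median of $g(x)$ over $g\in\mathcal G$, and test $(x,k)$.
> 2. On UP, halve the weight of each $g$ with $g(x)\le k$. On DOWN, halve the weight of each $g$ with $g(x)\ge k$.
> 3. If fewer than half of the tests in this call have answered OK, go to step 1.
> 4. Return the level of a uniformly random OK test of this call.

**Lemma 4.1.** *Conditional on everything before it, each call returns a level that fits with probability at least $1/3$. If the weights persist between calls, any $n$ calls use $O(n+\log|\mathcal G|)$ labels in expectation.*

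In *shared mode*, $\mathcal G$ is the set of restrictions of the functions $g_\theta$ to the points in use, and the weights persist. In *fresh mode*, each call starts anew with the $K+1$ functions on the single point $x$. A fresh call costs $O(\log\log R)$ labels in expectation.

> **Algorithm 2: Round$(Q,M)$**
> 1. Draw $x_1,\dots,x_M$ independently from $Q$.
> 2. For $i=1,\dots,M$, choose a level $k_i$, by Search unless levels are supplied. Query $x_i$ twice at that level. Set $t_i=2^{-k_i}$ if the labels differ, and $t_i=0$ otherwise.
> 3. For each $i$ with $t_i>0$, obtain $Y_i$ from Lemma 3.1 using fresh labels of $x_i$ at level $k_i$. Set the other $Y_i$ to $0$.
> 4. Let $A=\sum_it_i^2x_ix_i^\top$. Return the functions $\hat z(x)=x^\top A^\dagger\sum_it_iY_ix_i$ and $v(x)=4\ell_A(x)$.

We call the outcome of steps 1 and 2 the *design*.

### 4.3 Reweighting

In place of discarding points, we lower their weights and take a median at the end. Each round then needs only constant confidence.

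> **Algorithm 3: Localize$(\mu,\alpha,T)$**
> 1. Set $c(x)=0$ for all $x$, and $M=\lceil Cd/\alpha^2\rceil$.
> 2. Repeat $T$ times: run Round$(Q,M)$ with $Q(x)\propto\mu(x)16^{-c(x)}$. Call the round *confident* at $x$ if $32\sqrt{v(x)}\le\alpha\max\{1,|\hat z(x)|\}$. At each such $x$, record $\hat z(x)$ and increase $c(x)$ by one.
> 3. Return $\tilde z(x)$, the median of the values recorded at $x$, or $0$ if there are none.

## 5 ANALYSIS OF ALGORITHM 3

The variance bound $v$ is valid whatever levels were chosen. Good levels are needed only to make it small.

**Lemma 5.1 (One Round).** *Apart from Search, Round$(Q,M)$ uses at most $4M$ labels in expectation. Moreover:*

*(a) Conditional on the design, $\mathbb E(\hat z(x)-z(x))^2\le v(x)$ for every $x$.*

*(b) Fix $S\subseteq X$. Suppose that whenever $x_i\in S$, the level $k_i$ fits with probability at least $1/3$, conditional on the sample and all earlier labels. Then*
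$$\mathbb E\;\mathbb E_{x\sim Q}\Big[\mathbf 1_S(x)\min\Big\{1,\frac{v(x)}{s(x)^2}\Big\}\Big]\le\frac{1920\,d}{M}.$$

So each round is confident on most of $Q$, and the total weight falls geometrically. Call $x$ *good* if $|\tilde z(x)-z(x)|\le\alpha s(x)$, and *bad* otherwise.

**Lemma 5.2 (Localization).** *Let $0<\alpha\le1$. If the levels come from Search, or are supplied and all fit, then Algorithm 3 satisfies $\mathbb E\,\mu(\text{bad})\le2^{1-T}$.*

## 6 FINAL LABEL COMPLEXITY BOUND

### 6.1 From Scales to Probabilities

After localization, the remaining error sits at points of small scale. One more round, concentrated on those points, reduces it to $\varepsilon$.

> **Algorithm 4: Tempered Logistic Regression**
> 1. Let $\mu$ be the empirical distribution of $n=\lceil Cd/\varepsilon^4\rceil$ unlabeled draws from $\mathcal D_X$. Work on its support from now on.
> 2. Compute $\tilde z=\text{Localize}(\mu,1/20,T)$, with $T=\lceil\log_2(C/\varepsilon^2)\rceil$ in shared mode and $T=\lceil\log_2(Cn)\rceil$ in fresh mode.
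> 3. Set $\tilde s=\max\{1,|\tilde z|\}$, $\ I=[\tilde z-\tilde s/10,\ \tilde z+\tilde s/10]$, $\ w=e^{-3\tilde s/2}$ and $W=\mathbb E_\mu w$.
> 4. Run Round$(\mu w/W,\lceil CdW/\varepsilon^2\rceil)$ with levels $k(x)=\min\{K,\lceil\log_2\tilde s(x)\rceil\}$. Let $\bar z(x)$ be the point of $I(x)$ nearest to $\hat z(x)$.
> 5. In shared mode, return the $h\in H$ minimizing $\|h-\sigma(\bar z)\|_\mu$. In fresh mode, return $h_\theta$ for the $\theta\in\Theta$ minimizing $\mathbb E_\mu[w\,(\theta^\top x-\bar z)^2/\tilde s^2]$ subject to $\theta^\top x\in I(x)$ for all $x$. If this program is infeasible, return any hypothesis.

**Lemma 6.1.** *Condition on steps 1 and 2, and let $S$ be the set of good points.*

*(a) For $x\in S$, the level $k(x)$ fits, $z(x)\in I(x)$, and $w(x)\le4h^*(x)(1-h^*(x))$.*

*(b) For all $x$ and all $u,u'\in I(x)$, we have $(\sigma(u)-\sigma(u'))^2\le45\,w(x)(u-u')^2/\tilde s(x)^2$.*

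*(c) The quantity $\Delta=\mathbb E_\mu[\mathbf 1_S\,w\,(\bar z-z)^2/\tilde s^2]$ has expectation at most $3840\,\varepsilon^2/C$.*

Part (a) bounds the cost of step 4 by the noise level, and parts (b) and (c) bound the error. Appendix A.7 combines them to prove Theorem 1.3.

### 6.2 Competing with the Optimum

For Theorem 1.5 we localize the whole pool to accuracy $\alpha\asymp m^{-1/2}$. A relative error $\alpha$ in a logit changes the label distribution by $O(\alpha^2)$ in KL divergence, at all levels simultaneously. So even the optimal learner cannot tell our estimate from the truth, and the two must be close. Appendix A.8 gives the details.

### 6.3 Discussion

**Why Noise Helps.** A tempered label is not a randomly corrupted ordinary label. Distinguishing the logits $-u$ and $-2u$ takes about $e^u$ ordinary labels for large $u$, but only $O(1)$ labels at a level that fits.

**Fixed Budgets.** Suppose $\nu(h)\le\nu$ on $H$. Stopping Algorithm 4 at twenty times its bound on the expected cost loses at most $0.05$ in probability. Theorems 1.3 and 1.4(a) therefore determine the worst-case value of $m^*(X^+,\mathcal D_X,H,\varepsilon,0.1)$ up to a constant, in the stated range.

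**Limitations.** The proofs use realizability and exact knowledge of the ratios between temperatures. We do not know whether the optimal bound can be attained in polynomial time.

## 7 RUNNING TIME

We count real arithmetic operations, and assume that $\Theta$ has a separation oracle and contains a ball of known radius $r$. Apart from one final convex program, fresh mode and the algorithm of Theorem 1.5 use only sampling, medians and least squares.

When all points are good, $\theta^*$ satisfies each linear constraint of that program with slack at least $\alpha/2$, where $\alpha$ is the last accuracy used in Localize. An additive error $\varepsilon^2/C$ in the objective does not affect the analysis. The ellipsoid method therefore applies, and the expected time is polynomial in $|X|$, $d$, $1/\varepsilon$ and $\log(R/r)$, and in $m$ for Theorem 1.5. Shared mode enumerates $\mathcal G$, whose size can be exponential in $d$.

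## 8 CONCLUSION

With ordinary labels, exponential savings in active logistic regression depend on a favorable pool. With tempered labels they hold on every pool whose noise level is $O(\varepsilon^2)$, at a cost linear in the dimension and doubly logarithmic in the norm bound.

## A PROOFS FOR THE ALGORITHM ANALYSIS

We use two elementary facts throughout. First, $\sigma'=\sigma(1-\sigma)$ satisfies $e^{-|u|}/4\le\sigma'(u)\le\min\{1/4,e^{-|u|}\}$. Second, Taylor's theorem for $\log(1+e^u)$ gives
$$D_{\rm KL}\big(\sigma(u)\,\|\,\sigma(u')\big)=\tfrac12\sigma'(\xi)(u-u')^2\quad\text{for some $\xi$ between $u$ and $u'$.}\tag{1}$$

### A.1 Proof of Lemma 3.1

Attach the labels to the arrival times $\Gamma_1<\Gamma_2<\cdots$ of an independent Poisson process of rate one. The first arrival times $E_1$ and $E_0$ of the labels $1$ and $0$ are independent exponentials with rates $p$ and $1-p$. The logarithm of an exponential variable has variance $\pi^2/6$. Hence $Z=\log(E_0/E_1)$ has mean $\log\frac p{1-p}=u$ and variance $\pi^2/3$.

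If the initial run consists of $j$ ones, then $E_1=\Gamma_1$ and $E_0=\Gamma_{j+1}$. The digamma recursion gives $\mathbb E\log\Gamma_{j+1}-\mathbb E\log\Gamma_1=1+\dots+1/j$. A run of zeros is symmetric. Thus $Y=\mathbb E[Z\mid\text{labels}]$, which gives the mean and the variance bound.

The expected number of labels is $1+\frac p{1-p}+\frac{1-p}p=\frac1{p(1-p)}-1$. ∎

### A.2 Proof of Lemma 3.2

Let $B=A+a_0a_0^\top$ and $\ell=\ell_A(a_0)$. Then $a_0^\top B^\dagger a_0=\ell/(1+\ell)$. This is the Sherman–Morrison formula when $\ell<\infty$, and both sides equal $1$ when $a_0$ is outside the range of $A$.

The $M+1$ numbers $a_i^\top B^\dagger a_i$ are exchangeable and sum to $\operatorname{rank}B\le d$. So each has mean at most $d/(M+1)$. Finally, $\min\{1,\ell\}\le2\ell/(1+\ell)$. ∎

### A.3 Proof of Lemma 4.1

Call UP *true* if $g^*(x)>k$, DOWN true if $g^*(x)<k$, and OK true if $k$ fits $x$. By Hoeffding's inequality, $|f-\sigma(2^{-k}|z(x)|)|\le0.02$ except with probability $\eta=2^{-12}$. The values of $\sigma$ at $\frac14,\frac38,\frac12,1,\frac32,2$ are more than $0.02$ apart. So on this event:

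- UP implies $|z(x)|>2^k$.
- DOWN implies $k\ge1$ and $|z(x)|\le2^{k-1}$.
- OK implies $|z(x)|\le2^{k+1}$, and either $k=0$ or $|z(x)|\ge2^{k-2}$.

Each answer is therefore false with conditional probability at most $\eta$.

**Cost.** Run the $n$ calls, but stop after a fixed number $\tau_0$ of tests. Let $\tau$ count the tests, $U$ the answers UP or DOWN, and $F$ the false answers. Each UP or DOWN multiplies the total weight by at most $3/4$, and $g^*$ loses weight only on false answers. Thus $2^{-F}\le|\mathcal G|(3/4)^U$, so $U\le\frac52(\log_2|\mathcal G|+F)$.

By the stopping rule, the OK answers in a call outnumber the other answers by at most one. Hence
$$\tau\le n+2U\le n+5\log_2|\mathcal G|+5F.$$
Since $\mathbb EF\le\eta\,\mathbb E\tau$, we get $\mathbb E\tau\le2n+10\log_2|\mathcal G|$. Letting $\tau_0\to\infty$ proves the cost bound and shows that every call terminates almost surely.

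**Success.** Fix a call. The probability that, for some $j$, at least $j/4$ of its first $j$ answers are false is at most $\sum_{j\ge1}2^j\eta^{j/4}=1/3$. Otherwise, at termination, fewer than a quarter of the answers are false and at least half are OK. Then at least half of the OK answers are true. So the returned level fits with probability at least $\frac23\cdot\frac12$. ∎

### A.4 Proof of Lemma 5.1

The cost was bounded in Section 4.1.

(a) We may assume that $x$ is in the range of $A$, since otherwise $v(x)=\infty$. Then $z(x)=x^\top A^\dagger A\theta^*$, so
$$\hat z(x)-z(x)=\sum_it_i\,(x^\top A^\dagger x_i)\,\big(Y_i-t_iz(x_i)\big).$$
Given the design, the last factors are independent and centered, with variance at most $4$. The second moment is therefore at most $4x^\top A^\dagger AA^\dagger x=v(x)$.

(b) Call $i$ *successful* if $k_i$ fits and $t_i>0$. At a level that fits, the two guarding labels differ with probability at least $2\sigma'(2)>1/5$. So if $x_i\in S$, the conditional probability $p_i$ of success, given the sample and everything before index $i$, is at least $1/15$.

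We now define auxiliary bits $B_i$. If $x_i\in S$, let $B_i=1$ when $i$ is successful and an extra coin of bias $1/(15p_i)$ lands heads. If $x_i\notin S$, let $B_i$ be an extra coin of bias $1/15$. Each $B_i$ has conditional mean exactly $1/15$. Thus the $B_i$ are i.i.d. and independent of the sample.

It follows that the vectors $a_i=B_i\mathbf 1_S(x_i)\,x_i/s(x_i)$ are i.i.d. A successful index has $t_i\ge1/(4s(x_i))$, so $A\succeq A'/16$ for $A'=\sum_ia_ia_i^\top$. Hence $v(x)/s(x)^2\le64\,\ell_{A'}(x/s(x))$. Let $a_0$ be an independent copy of $a_1$. Since $\ell_{A'}(0)=0$, the expectation in (b) is at most
$$64\cdot15\cdot\mathbb E\min\{1,\ell_{A'}(a_0)\}\le1920\,d/M$$
by Lemma 3.2. ∎

### A.5 Proof of Lemma 5.2

Call a round *wrong* at $x$ if $|\hat z(x)-z(x)|>16\sqrt{v(x)}$. By Lemma 5.1(a) and Chebyshev's inequality, this has probability at most $1/256$, conditional on the earlier rounds.

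Suppose a round is not wrong at $x$. Drop the argument $x$ and put $\hat s=\max\{1,|\hat z|\}$, so that $|\hat s-s|\le|\hat z-z|$.

- If the round is confident, then $|\hat z-z|\le\frac\alpha2(s+|\hat z-z|)$. Hence $|\hat z-z|\le\alpha s$.
- If $\sqrt v\le\alpha s/64$, then $\hat s\ge s/2$. Hence the round is confident.

Apply Markov's inequality and Lemma 5.1(b) with $S=X$. The expected $Q$-mass on which a round is not confident is at most
$$\frac1{256}+\Big(\frac{64}\alpha\Big)^2\frac{1920\,d}M\le\frac1{16}.$$
So each round multiplies $\Phi=\mathbb E_\mu16^{-c(x)}$ by a factor of conditional mean at most $\frac1{16}+\frac1{16}$. At the end, $\mathbb E\Phi\le8^{-T}$. A point with $c(x)<T/2$ has $16^{-c(x)}>4^{-T}$, so such points have expected $\mu$-mass at most $2^{-T}$.

For each fixed $x$, at least $T/4$ rounds are wrong with probability at most $2^T256^{-T/4}=2^{-T}$. If neither failure occurs at $x$, more than half of its recorded values lie within $\alpha s(x)$ of $z(x)$. Then so does their median. ∎

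### A.6 Proof of Lemma 6.1

(a) On $S$ we have $0.95s\le\tilde s\le1.05s$ and $|\tilde z-z|\le\tilde s/19$, so $z\in I$. Since $2^K\ge s$, we also have $0.95s\le2^{k(x)}\le2.1s$, so the level fits. Finally, $|z|\le1.1\tilde s$ gives $w\le e^{-|z|}\le4\sigma'(z)$.

(b) Every $\xi\in I$ has $|\xi|\ge0.9\tilde s-1$. Using $y^2e^{-0.3y}\le(20/3)^2e^{-2}$ for $y\ge0$, we get
$$\sigma'(\xi)^2\le e^{2-1.8\tilde s}\le45\,w/\tilde s^2.$$
Now apply the mean value theorem.

(c) For $x\in S$, part (a) gives $|\bar z-z|\le\min\{|\hat z-z|,\tilde s/5\}$. By Lemma 5.1(a), given the design, $(\bar z-z)^2/\tilde s^2$ has mean at most $2\min\{1,v/s^2\}$. Lemma 5.1(b), with $Q=\mu w/W$ and $M\ge CdW/\varepsilon^2$, yields
$$\mathbb E\Delta\le2W\cdot1920\,d/M\le3840\,\varepsilon^2/C.\qquad∎$$

### A.7 Proof of Theorem 1.3

**Subsampling.** We use a standard consequence of Haussler's (1995) packing bound and chaining: a class of $[0,1]$-valued functions of pseudo-dimension at most $d$ has Rademacher complexity $O(\sqrt{d/n})$ on $n$ points. The class $H$ qualifies because $\sigma$ is monotone. By symmetrization, contraction and Markov's inequality, with probability $0.99$,
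$$\operatorname{err}(h)^2\le\|h-h^*\|_\mu^2+\varepsilon^2/4\quad\text{for all }h\in H.\tag{2}$$
In both modes, Lemma 5.2 gives $\mathbb E\,\mu(\text{bad})\le2\varepsilon^2/C$. Together with Lemma 6.1(c), this shows that with probability $0.99$,
$$\mu(\text{bad})+45\Delta\le\varepsilon^2/8.\tag{3}$$

**Error in shared mode.** By (3) and Lemma 6.1(a, b), $\|\sigma(\bar z)-h^*\|_\mu^2\le\varepsilon^2/8$. Passing to the nearest point of $H$ at most doubles the distance to $h^*$. So $\|\hat h-h^*\|_\mu^2\le\varepsilon^2/2$, and (2) gives $\operatorname{err}(\hat h)<\varepsilon$.

**Error in fresh mode.** Each support point has $\mu$-mass at least $1/n$. So all points are good except with probability $n2^{1-T}\le0.01$. In that case $\theta^*$ is feasible in step 5, with objective value $\Delta$. By the triangle inequality, the minimizer $\hat\theta$ has
$$\mathbb E_\mu\big[w\,(\hat\theta^\top x-z)^2/\tilde s^2\big]\le4\Delta.$$
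Lemma 6.1(b) and (3) give $\|\hat h-h^*\|_\mu^2\le180\Delta\le\varepsilon^2/2$. Again (2) gives $\operatorname{err}(\hat h)<\varepsilon$.

**Labels.** By Lemma 6.1(a) and $w\le1$, we have $\mathbb EW\le4\nu(h^*)+2\varepsilon^2/C$. So step 4 costs $O(d\,\nu(h^*)/\varepsilon^2+d)$ labels in expectation.

Step 2 makes $O(dT)$ calls to Search and uses $O(dT)$ other labels in expectation. In fresh mode the total is $O(d\log(d/\varepsilon)\log\log R)$.

In shared mode it remains to bound $|\mathcal G|$. The restriction of $g_\theta$ to the sample is determined by at most $2nK$ predicates $\pm\theta^\top x>2^k$ with $0\le k<K$. The sets $\{(a,b):\theta^\top a>b\}$ have VC dimension $d$, so Sauer's lemma gives $|\mathcal G|\le(2enK/d)^d$. Hence $\log|\mathcal G|=O(d\log(1/\varepsilon)+d\log\log R)$, and Lemma 4.1 completes the proof. ∎

### A.8 Proof of Theorem 1.5

Let $\mu$ be uniform on $X$, $T=\lceil\log_2(100|X|)\rceil$ and $\alpha=1/(20\sqrt m)$. The algorithm has three steps.

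1. Run Localize$(\mu,1/20,T)$ in fresh mode, and define levels $k(x)$ as in Algorithm 4.
2. Run Localize$(\mu,\alpha,T)$ with these levels, obtaining a new $\tilde z$ and $\tilde s=\max\{1,|\tilde z|\}$.
3. Return $h_{\hat\theta}$ for any $\hat\theta\in\Theta$ with $|\hat\theta^\top x-\tilde z(x)|\le2\alpha\tilde s(x)$ on $X$. If there is none, return any hypothesis.

Lemmas 4.1 and 5.1 give the stated label bound. By Lemmas 5.2 and 6.1(a), all points are good in both runs with probability at least $0.96$. On that event $\theta^*$ is feasible, and every feasible $\hat\theta$ satisfies $|\hat\theta^\top x-z(x)|\le4\alpha s(x)$ on $X$.

Fix such a $\hat\theta$ and a query $tx$ with $t\le1$. We bound the divergence between the two label distributions by (1). If $|z(x)|\le1$, it is at most $2\alpha^2$. Otherwise put $y=t|z(x)|$. Then $|\xi|\ge y/2$, and the divergence is at most $8\alpha^2y^2e^{-y/2}\le18\alpha^2$.

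Now run an optimal learner for $(X^+,\mathcal D_X,H,\varepsilon/2,0.1)$ under $\theta^*$ and under $\hat\theta$. By the chain rule and Pinsker's inequality, its two transcripts have total variation distance at most $\sqrt{9m\alpha^2}=0.15$. So under $\theta^*$, its output is within $\varepsilon/2$ of $h^*$ with probability at least $0.9$, and within $\varepsilon/2$ of $h_{\hat\theta}$ with probability at least $0.75$. Some output has both properties, which gives $\operatorname{err}(h_{\hat\theta})\le\varepsilon$. ∎

## B PROOFS OF THEOREM 1.4 AND EXAMPLE 1.2

Let $b=\lfloor d/3\rfloor$ and $N=\lfloor1/(256\varepsilon^2)\rfloor$. For large $C$, the hypotheses of the theorem give $N\ge20$ and $4/N\le\nu$. Each instance consists of $b$ blocks on disjoint coordinates. We give one instance for each term in part (a); the hardest of the three proves the bound.

**Lemma B.1 (Direct Sum).** *Suppose the blocks have independent random parameters, each with a hidden attribute. Suppose that $q$ labels in a single block do not allow its attribute to be guessed with probability above $0.6$. Suppose also that every output of error at most $\varepsilon$ yields correct guesses in at least $0.9b$ blocks. Then reaching error $\varepsilon$ with probability $0.9$ takes more than $bq/10$ labels.*

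*Proof.* A single-block learner can simulate the other blocks. So for each block, the probability that it receives at most $q$ queries and is guessed correctly is at most $0.6$. With at most $bq/10$ queries in total, at most $b/10$ blocks receive more than $q$. The expected number of correct guesses is then at most $0.7b$, whereas success requires at least $0.81b$. ∎

### B.1 The Term $d\nu/\varepsilon^2$

Give mass $\nu/b$ to each of $e_1,\dots,e_b$, and mass $1-\nu$ to $e_d$. Let
$$\Theta=[\tfrac12,\tfrac32]^{d-1}\times[\log\tfrac2\nu,\ 1+\log\tfrac2\nu].$$
Then $\nu(h)\le\nu/4+\nu/2$ on $H$, and $R_1R_2\le(d/\varepsilon)^C$. Put $a=25\varepsilon/\sqrt\nu\le1/2$. Draw $\theta_1,\dots,\theta_b$ independently and uniformly from $\{1-a,1+a\}$, and fix the other coordinates.

By (1), one query $te_i$ has divergence at most $2a^2t^2e^{-t/2}\le5a^2$ between the two values. By Pinsker's inequality, $q=1/(100a^2)$ labels identify $\theta_i$ with probability at most $0.6$.

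Guess $\theta_i$ by comparing $\hat h(e_i)$ with $\sigma(1)$. Since $\sigma'\ge1/7$ on $[\frac12,\frac32]$, each wrong guess adds at least $\nu a^2/(49b)>10\varepsilon^2/b$ to the squared error. Lemma B.1 gives the bound $\Omega(d\nu/\varepsilon^2)$.

### B.2 The Term $d\log(1/\varepsilon)$

Each block is the threshold example of Zhou et al. It has points $(i,1)$ for $i\in[N]$, and logits $a(i-u)$ with $a\in[1,2]$ and $u\in[0,N]$. The parameters $(a,-au)$ form a convex set. Let the unused coordinates of $\theta$ range over $[-1,1]$, and let $\mathcal D_X$ be uniform. Summing a geometric series gives $\nu(h)\le4/N$, and again $R_1R_2\le(d/\varepsilon)^C$.

Fix $a=1$ in every block. A Hamming ball of radius $b/2$ in $[N]^b$ has at most $2^bN^{b/2}$ elements. So we can greedily choose at least $(N/4)^{b/2}$ threshold vectors, any two of which differ in more than $b/2$ blocks. In each such block, the predictions differ by more than $0.2$ at some point. The chosen hypotheses therefore have pairwise squared distances above $0.02/N>4\varepsilon^2$.

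With its coins fixed, a learner using $q$ labels has at most $2^q$ outputs, and each is accurate for at most one of these hypotheses. Hence $2^q\ge0.9(N/4)^{b/2}$, and $q=\Omega(d\log(1/\varepsilon))$.

### B.3 The Term $d\log\log R$

Each block has the points $x_i=(i^2,i,1)$ for $i\in[N]$, and $\mathcal D_X$ is uniform. For an integer $L\ge1$, let
$$\Theta=\big\{\theta:\ \|\theta\|\le2\sqrt b\,N^{5L+2},\ \ \mathbb E_{\mathcal D_X}e^{\theta^\top x}\le2/N\big\}.$$
This set is compact and convex. Every hypothesis has $\nu(h)\le2/N$, and $R_1R_2\le4\sqrt d\,N^{5L+4}$.

In each block, independently draw $j\in[N]$ and $l\in[L]$ uniformly. Use the parameter $-\lambda(1,-2j,j^2)$ with $\lambda=N^{5l}$, whose logits are $-\lambda(i-j)^2$. Set unused coordinates to zero. The resulting $\theta$ satisfies both constraints strictly, so it lies in the interior of $\Theta$.

The attribute of a block is $j$, and we guess it by maximizing $\hat h(x_i)$. We have $h^*(x_j)=1/2$, and $h^*(x_i)\le0.1$ for $i\ne j$. So a wrong guess forces an error of at least $0.2$ at some point. This adds at least $0.04/(bN)>10\varepsilon^2/b$ to the squared error, as Lemma B.1 requires.

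Consider a single-block learner with at most $q$ queries. Call a query $tx_i$ *hot* if $t\lambda\le N^{-4}$, *cold* if $t\lambda\ge N$, and *critical* otherwise. Each $t$ is critical for at most one $l$.

Define an ideal oracle that answers hot queries by fair coins and all other queries by $0$. For a noncritical query with $i\ne j$, the real and ideal answers are within $N^{-2}$ in total variation. Couple the two runs accordingly. The real guess can be correct only if one of the following occurs.

- The coupling fails on a noncritical query with $i\ne j$. This has probability at most $q/N^2$.
- The ideal run queries or guesses the index $j$. That run is independent of $j$, so this has probability at most $(q+1)/N$.
- The ideal run makes a critical query. With the learner's coins fixed, its decision tree has fewer than $2^q$ query nodes, and the tree does not depend on $l$. So this has probability at most $2^q/L$.

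For $q=\min\{N/10,\log_2(L/4)\}$, the three bounds sum to less than $0.6$. By Lemma B.1, more than $bq/10$ labels are needed.

Take $L=\lfloor\log R/(20\log N)\rfloor$. Since $R\ge(d/\varepsilon)^C$, we have $L\ge8$ and $R_1R_2\le R$. Also
$$\log_2(L/4)\ge\log_2\log R-\log_2\log N-O(1).$$
If $\log\log R$ exceeds a large constant multiple of $\log(1/\varepsilon)$, this gives $q=\Omega(\log\log R)$, because $\log\log R\le\varepsilon^{-2}=O(N)$. Otherwise Section B.2 already gives $\Omega(d\log\log R)$. This proves Theorem 1.4(a).

### B.4 Restricted Temperatures

Use the construction of Section B.3 with $L=J+1$. Some $l\in[L]$ is critical for none of the $J$ allowed values of $t$; fix this $l$ in every block. The third event above cannot occur, so we may take $q=N/10$. Lemma B.1 gives $\Omega(d/\varepsilon^2)$, and $R_1R_2\le4\sqrt d\,N^{5J+9}\le\sqrt d\,\varepsilon^{-CJ}$.

If the allowed set is $[1,\infty)$, take $L=l=1$. Every query is then cold, and the same bound holds. This proves Theorem 1.4(b). The case $d=3$ of this last instance is Example 1.2. ∎
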